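\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bO}{{\bf O}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bDel}{{\bf \Delta}}
\newcommand{\bSig}{{\bf \Sigma}}
\newcommand{\bOm}{{\bf \Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{\bf An Elementary Proof of the Risk Bound for\\ Matrix Linear Discriminant Analysis}
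\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic risk bound of Hu, Shen, Zhou and Kong for nuclear norm penalized linear discriminant analysis. Its only outside ingredients are the scalar Bernstein inequality and the size of a net of the sphere. The constant in the original statement is incorrect, as one-dimensional examples show. We prove the bound with the optimal constant, for all dimensions and ranks, under fewer assumptions and for a wider range of tuning parameters. The original inequality follows under an explicit condition which, apart from its boundary case, cannot be relaxed.
\end{abstract}

\noindent{\it Keywords:} Linear discriminant analysis; Nuclear norm; Risk bound; Symmetrization.

\section{Introduction}

Classification problems in imaging often have a matrix as the predictor, with more entries than there are subjects. For vector predictors, \citet{mai2012} estimated the direction of linear discriminant analysis (LDA) by a Lasso regression of the class labels on the covariates. \citet{hu2020} carried this approach over to $p\times q$ matrices by penalizing the nuclear norm. Their main result, Theorem 1 of that paper, bounds the squared estimation error by a multiple of $\omega_n^2r$, where $\omega_n$ is the tuning parameter and $r$ is the rank of the discriminant direction.

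Any proof has to deal with two difficulties. The residuals depend on the covariates, and the sample Hessian is singular when $pq>n$. \citet{hu2020} treated the first by truncation, a matrix concentration inequality, Anderson's inequality, Gordon's bound on singular values and Gaussian concentration. They then applied the general theorem of \citet{negahban2012}. That theorem requires restricted strong convexity of the sample loss, but they checked curvature only for the population loss, so the second difficulty was left open. For Gaussian designs, \citet[Proposition 1]{negahban2011} proved the required lower bound from the Gordon--Slepian inequalities and concentration of measure, and \citet{zhou2021} obtained a sharp form from Gordon's minimax theorem. The closest treatment of both difficulties that we know is that of \citet{gaynanova2020} for sparse vector LDA. Her fast rate for two classes invokes restricted eigenvalue theorems for sub-Gaussian designs and needs a sample size condition.

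In this paper, we prove the risk bound without any of these tools. There are three simplifications. First, the covariate splits into a scalar discriminant score and a Gaussian matrix that is independent of the residual. The noise term then consists of a scalar average and a conditionally Gaussian matrix, so no truncation or matrix concentration is needed. Second, we reduce the curvature bound to the same spectral norm estimate that controls the noise. The Euclidean norm is an average of rotated $\ell_1$ norms, and for the $\ell_1$ norm the reduction is a symmetrization. This replaces Gaussian comparison and concentration of measure. Third, comparing the estimator with zero covers the large ranks for which restricted strong convexity fails, so no relation among $n,p,q$ and $r$ is assumed.

Several ingredients are borrowed. Splitting a Gaussian design along the signal is a standard device for single-index models; see \citet{plan2016}. The symmetrization for the $\ell_1$ norm follows \citet[Lemma 2.1]{plan2014}. It uses a special case of the contraction principle \citep[Theorem 4.12]{ledoux1991}, which we prove directly. The nuclear norm inequality and its combination with the first-order condition follow \citet{recht2010}, \citet{negahban2011} and \citet{koltchinskii2011}. We claim no novelty for the statements of our two lemmas. The contribution is the short route to the theorem, together with its correct constant.

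\section{Method}

We identify a $p\times q$ matrix with its vectorization when applying a $pq\times pq$ covariance matrix to it, and in outer products such as $\bD\bD^\T$. We write $\ip{\cdot}{\cdot}$ for the trace inner product and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The $\ell_1$ and $\ell_2$ norms on $\mathbb R^n$ are $|\cdot|_1$ and $|\cdot|_2$. Sample averages are written $\En a=n^{-1}\sum_{i=1}^n a_i$.

Let $(\bX_i,G_i)$, $i=1,\dots,n$, be independent copies of $(\bX,G)$. Here $\mathrm{pr}(G=g)=\pi_g>0$ for $g=1,2$, and $\bX\mid G=g\sim N(\mu_g,\bSig)$ with $\bSig$ nonsingular. Let $n_g$ be the size of class $g$, and put $y_i=-n/n_1$ in class 1 and $y_i=n/n_2$ in class 2, so that $\En y=0$. The matrix LDA estimator is any solution of
\begin{equation}\label{est}
(\hat\beta,\hat\bB)\in\argmin_{\beta,\bB}\ \frac1{2n}\sum_{i=1}^n\big(y_i-\beta-\ip{\bX_i}{\bB}\big)^2+\omega_n\|\bB\|_* .
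\end{equation}
Define
\[
\bD=\mu_2-\mu_1,\qquad \bM=\E\bX,\qquad \bS=\mathrm{cov}(\bX)=\bSig+\pi_1\pi_2\bD\bD^\T,\qquad \kappa=\lambda_{\min}(\bS).
\]
The targets of \eqref{est} are the population least squares coefficients
\[
\bB_0=\bS^{-1}\bD=c\,\bSig^{-1}\bD,\qquad \beta_0=-\ip{\bM}{\bB_0},
\]
where $c=(1+\pi_1\pi_2\bD^\T\bSig^{-1}\bD)^{-1}$. Let $r=\mathrm{rank}(\bB_0)$.

\section{Theory}

We keep one assumption of \citet{hu2020}, with its label.
\begin{itemize}
\item[(A1)] The eigenvalues of the second moment matrix $\bSig_{xx}=\bS+\bM\bM^\T$ lie in $[\lambda_l,\lambda_u]$, where $\lambda_l$ and $\lambda_u$ are positive constants.
\end{itemize}
They also assume (A4), that $\|\bD\|_2\le C_\mu(\sqrt p+\sqrt q)$, which we do not need. Their theorem asserts that if
\begin{equation}\label{range}
\omega_n\ge 12\,n^{-1/2}(\log n)^{3/2}(C_\mu+\lambda_u^{1/2})(\sqrt p+\sqrt q+\sqrt{\log n}),
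\end{equation}
then, with probability at least $1-C/n$,
\begin{equation}\label{printed}
\|\hat\bB-\bB_0\|_F^2+|\hat\beta-\beta_0|^2\le 9\,\omega_n^2r/\lambda_l .
\end{equation}

\begin{remark}
The original statement has a shifted intercept $\beta_0^*=\beta_0-d$ in place of $\beta_0$. The equation that defines $d$ in its proof is $1+\pi_2d-c(1+\pi_1\pi_2\bD^\T\bSig^{-1}\bD)=0$, whose solution is $d=0$. The printed formula for $d$ has lost a factor $c$.
\end{remark}

The factor $9/\lambda_l$ in \eqref{printed} is not valid in general; see Section \ref{sec:examples}. Our main result supplies the right factor. Put
\[
\tau=\{(p+q+\log n)/n\}^{1/2}.
\]
The proofs for this section are in Appendix B.

\begin{theorem}\label{main}
Assume (A1). There is a constant $K$, depending only on $\pi_1$ and $\lambda_u$, such that if $\omega_n\ge K\tau$, then with probability at least $1-K/n$ every solution of \eqref{est} satisfies
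\[
\|\hat\bB-\bB_0\|_F^2+|\hat\beta-\beta_0|^2\le\Big(1+\frac{K\tau}{\omega_n}\Big)\frac{1+\|\bM\|_F^2}{\kappa^2}\,\omega_n^2r .
\]
\end{theorem}

The theorem holds for all $p$, $q$ and $r$, and its condition on $\omega_n$ omits the factor $(\log n)^{3/2}$ in \eqref{range}. In the original range of tuning parameters it reads as follows.

\begin{corollary}\label{cor}
Assume (A1) and \eqref{range}, with any $C_\mu\ge0$, and put $Q=\lambda_l(1+\|\bM\|_F^2)/\kappa^2$. For each $\delta>0$ there is $C=C(\pi_1,\lambda_u,\delta)$ such that, with probability at least $1-C/n$,
\[
\|\hat\bB-\bB_0\|_F^2+|\hat\beta-\beta_0|^2\le(1+\delta)\,Q\,\omega_n^2r/\lambda_l .
\]
In particular, \eqref{printed} holds if $Q\le Q_0$ for a constant $Q_0<9$.
\end{corollary}

For centered covariates, $\bM=0$ and $Q\le1/\lambda_l$. Thus \eqref{printed} holds as written when $\lambda_l>1/9$, and it holds for every $\lambda_l$ once $\lambda_l$ is replaced by $\lambda_l^2$. The proof in \citet{hu2020} uses the normalization $\mu_1=0$ instead. In that case $\bSig_{xx}=\bSig+\pi_2\bD\bD^\T\preceq\bS/\pi_1$, so $\kappa\ge\pi_1\lambda_l$ and $Q\le(1+\lambda_u)/(\pi_1^2\lambda_l)$. Under either normalization, therefore, (A1) alone gives the asserted rate $\omega_n^2r$.

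Next we show that the constant is optimal.

\begin{proposition}\label{sharp}
Fix a model with $p=q=1$ and $\mu_1\ne\mu_2$. If $\omega_n\to0$ and $n^{1/2}\omega_n\to\infty$, then
\[
\omega_n^{-2}\big(|\hat\bB-\bB_0|^2+|\hat\beta-\beta_0|^2\big)\longrightarrow(1+\bM^2)/\kappa^2\quad\text{in probability}.
\]
Hence, if $Q>9$ and equality holds in \eqref{range}, the probability of \eqref{printed} tends to zero.
\end{proposition}

\begin{remark}
Condition (A1) implies $\lambda_l\le\kappa+\|\bM\|_F^2\le\lambda_u$. So for any model satisfying (A1), a scalar model with variance $\kappa$, mean $\|\bM\|_F$ and small $\bD\neq0$ satisfies (A1) and (A4) with the same constants, and has the same $Q$. Apart from the boundary $Q=9$, no weaker condition on these quantities can imply \eqref{printed}.
\end{remark}

\section{Numerical examples}\label{sec:examples}

Take $p=q=1$, $\pi_1=\pi_2=1/2$, $\bSig=0.01$ and $\bD=0.4$, so that $\kappa=0.05$ and $r=1$. Conditions (A1) and (A4) hold with $\lambda_l=\lambda_u=\kappa+\bM^2$ and $C_\mu=1$. Table \ref{tb} compares the exact limit in Proposition \ref{sharp} with the value allowed by \eqref{printed}. The first two rows show that the power of $\lambda_l$ must be corrected under either normalization. The third shows that, in a model with an intercept, curvature comes from the covariance and not from the second moment.

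\begin{table}[ht]
\centering
\caption{Squared error divided by $\omega_n^2$.}\label{tb}
\begin{tabular}{cccc}\hline
$(\mu_1,\mu_2)$ & $\lambda_l$ & Limit in probability & $9/\lambda_l$\\ \hline
$(-0.2,\,0.2)$ & 0.05 & 400 & 180\\
$(0,\,0.4)$ & 0.09 & 416 & 100\\
$(0.8,\,1.2)$ & 1.05 & 800 & 8.57\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

The dependence between the residual and the covariate in LDA is confined to one direction. After that direction is removed, a single estimate for the spectral norm of a Gaussian matrix controls both the noise and the curvature. With $\omega_n$ of order $\tau$ and $\kappa$ bounded below, the squared error is of order $r(p+q+\log n)/n$. We have treated only the risk bound, and make no claim about the rank consistency and classification results of \citet{hu2020}.

\appendix
\section{Primary lemmas}

We use two textbook facts \citep[Sections 2.8 and 4.2]{vershynin2018}.
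\begin{itemize}
\item Bernstein's inequality. If $\xi_1,\dots,\xi_n$ are i.i.d.\ and $\E\exp(|\xi_1|/a)\le2$, then $|\En\xi-\E\xi_1|\le C_0a(n^{-1}\log n)^{1/2}$ with probability at least $1-2/n$, where $C_0$ is an absolute constant.
\item The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points.
\end{itemize}

\begin{lemma}\label{gauss}
Let $\bW,\bW_1,\dots,\bW_n$ be i.i.d.\ centered Gaussian $p\times q$ matrices with covariance $\bOm\preceq\lambda_u\bI$. Put $w(\bDel)=(\ip{\bW_i}{\bDel})_{i\le n}$, $\|\bDel\|_{\bOm}^2=\ip{\bDel}{\bOm\bDel}$ and $\gamma=(\lambda_un)^{1/2}\tau$. Each of the following holds with probability at least $1-1/n$:
\begin{itemize}
\item[(a)] $\|\bW\|_2\le5\gamma$;
\item[(b)] $\sqrt n\,\|\bDel\|_{\bOm}\le|w(\bDel)|_2+14\gamma\|\bDel\|_*$ for all $\bDel$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Approximating the top singular vectors gives $\|\bW\|_2\le2\max x^\T\bW x'$, where $x$ and $x'$ range over $1/4$-nets of the two unit spheres. Each $x^\T\bW x'$ is centered normal with variance at most $\lambda_u$. Hence $Z=\|\bW\|_2$ satisfies
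\begin{equation}\label{mgf}
\E e^{tZ}\le9^{p+q}e^{2\lambda_ut^2}\qquad(t>0).
\end{equation}
By Markov's inequality, any $Z$ satisfying \eqref{mgf} has $\mathrm{pr}(Z>5\gamma)\le9^{p+q}e^{-25\gamma^2/(8\lambda_u)}\le1/n$.

(b) All suprema are over $\|\bDel\|_*\le1$, and we write $w$ for $w(\bDel)$. Put $F_j=\sup(\E|w|_j-|w|_j)$ for $j=1,2$. Let $w'$ be an independent copy of $w$, and let $\sigma_i$ be independent uniform signs. By Jensen's inequality, symmetry and the Cauchy--Schwarz inequality,
\[
\E e^{tF_1}\le\E\exp\Big\{t\sup\sum_i\sigma_i(|w_i'|-|w_i|)\Big\}\le\E\exp\Big\{2t\sup\sum_i\sigma_i|w_i|\Big\}.
\]
For any bounded function $a$ of $\bDel$, the number $\sup(a+|w_i|)$ is the larger of the two numbers $\sup(a\pm w_i)$, and $\sup(a-|w_i|)$ is at most the smaller. Averaging over $\sigma_i$, we see that replacing $|w_i|$ by $w_i$ cannot decrease the last expectation. Do this for each $i$ in turn. Since $\sup\sum_i\sigma_iw_i=\|\sum_i\sigma_i\bW_i\|_2$ is distributed as $\sqrt n\|\bW\|_2$,
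\begin{equation}\label{ell1}
\E e^{tF_1}\le\E e^{2t\sqrt n\|\bW\|_2}.
\end{equation}

Now let $\bO$ be an independent, uniformly distributed $n\times n$ orthogonal matrix. By invariance, there is a number $\alpha$ with $\E_{\bO}|\bO v|_1=\alpha|v|_2$ for all $v\in\mathbb R^n$. For each fixed $\bO$ the process $\bO w$ has the same law as $w$. Therefore $\alpha F_2\le\E_{\bO}\sup(\E|w|_1-|\bO w|_1)$, and Jensen's inequality gives $\E e^{t\alpha F_2}\le\E e^{tF_1}$. By \eqref{ell1}, $Z=\alpha F_2/(2\sqrt n)$ satisfies \eqref{mgf}. So $F_2\le10\gamma\sqrt n/\alpha$ with probability at least $1-1/n$.

To evaluate the constants, let $z\sim N(0,\bI_n)$ and $m=\E|z|_2\le\sqrt n$. Then $\alpha=\E|z|_1/m\ge(2n/\pi)^{1/2}$, so $F_2\le13\gamma$ on this event. H\"older's inequality gives $m^2\ge(\E|z|_2^2)^3/\E|z|_2^4=n^2/(n+2)\ge n-2$. Thus, for $\|\bDel\|_*\le1$,
\[
\sqrt n\,\|\bDel\|_{\bOm}\le(m+\sqrt2)\|\bDel\|_{\bOm}\le\E|w|_2+\gamma\le|w|_2+14\gamma .
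\]
Homogeneity gives (b).
\end{proof}

\begin{lemma}\label{nuc}
If $\bB_0$ has rank $r$, then for every $\bDel$,
\[
\|\bB_0\|_*-\|\bB_0+\bDel\|_*\le\min\big\{\sqrt r\|\bDel\|_F,\ 3\sqrt r\|\bDel\|_F-\|\bDel\|_*\big\}.
\]
\end{lemma}

\begin{proof}
Let $\bU_0,\bV_0$ hold the singular vectors of $\bB_0$ for its nonzero singular values. Let $\bU_1,\bV_1$ do the same for $\bDel_\perp=(\bI-\bU_0\bU_0^\T)\bDel(\bI-\bV_0\bV_0^\T)$. The matrix $\bU_0\bV_0^\T+\bU_1\bV_1^\T$ has spectral norm at most one, and pairing it with $\bB_0+\bDel$ gives
\[
\|\bB_0+\bDel\|_*\ge\|\bB_0\|_*-\sqrt r\|\bDel\|_F+\|\bDel_\perp\|_* .
\]
This proves the first bound. The matrix $\bDel-\bDel_\perp$ has rank at most $2r$ and Frobenius norm at most $\|\bDel\|_F$. Hence $\|\bDel_\perp\|_*\ge\|\bDel\|_*-2\sqrt r\|\bDel\|_F$, which proves the second.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{main}]
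The letter $K$ stands for constants that depend only on $\pi_1$ and $\lambda_u$ and may change between occurrences. By enlarging the constant in the statement, we may assume that $n$ is large and that $\eta=\tau/\omega_n$ is small, both in terms of $\pi_1$ and $\lambda_u$.

\medskip\noindent{\it Step 1: the discriminant score.}
Write $\bB_0=\theta\bA$ with $\theta\ge0$ and $\ip{\bA}{\bS\bA}=1$; if $\bB_0=0$, any such $\bA$ will do. Put $\bH=\bS\bA$, so that $\bD=\theta\bH$ and $\bSig\bA=(1-\pi_1\pi_2\theta^2)\bH$. With $\Pi x=x-\ip{x}{\bA}\bH$, we have
\[
\bX=\bM+T\bH+\bW,\qquad T=\ip{\bX-\bM}{\bA},\qquad \bW=\Pi(\bX-\bM).
\]
The map $\Pi$ annihilates $\bH$, and hence also $\mu_g-\bM$ and $\bSig\bA$. So $\bW=\Pi(\bX-\mu_G)$ is centered Gaussian, and its covariance with $\ip{\bX-\mu_G}{\bA}$ is $\Pi\bSig\bA=0$. As $\bX-\mu_G$ is Gaussian and independent of $G$, it follows that $\bW$ is independent of $(G,T)$.

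We have $\E T=0$ and $\E T^2=1$, so $\bOm=\mathrm{cov}(\bW)$ satisfies $\bH\bH^\T+\bOm=\bS\preceq\lambda_u\bI$. Given $G$, the score $T$ is normal with mean $-\pi_2\theta$ or $\pi_1\theta$ and variance $1-\pi_1\pi_2\theta^2$. In particular $\theta\le K$. The residuals
\[
\epsilon_i=y_i-\beta_0-\ip{\bX_i}{\bB_0}=y_i-\theta T_i
\]
depend only on the labels and the scores.

Apply Bernstein's inequality to $1\{G=g\}$, $T1\{G=g\}$ and $T^2$, and note that $\En(yT)$ is the difference of the two class averages of $T$. With probability at least $1-K/n$, we get $\max_i|y_i|\le K$, $\En T^2\le K$ and $|\En(yT)-\theta|\le K\tau$, together with
\begin{equation}\label{scalar}
|\En T|+|\En T^2-1|+|\En(\epsilon T)|\le K\tau,\qquad |\En\epsilon|=\theta|\En T|\le K\tau\theta .
\end{equation}
Given the labels and scores, $\En(a\bW)$ is distributed as $(n^{-1}\En a^2)^{1/2}\bW$ for each of $a=1,T,\epsilon$, and $\En a^2\le K$ on the event above. So by Lemma \ref{gauss}(a), outside a further event of probability at most $3/n$,
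\begin{equation}\label{matrix}
\|\En\bW\|_2+\|\En(T\bW)\|_2+\|\En(\epsilon\bW)\|_2\le K\tau .
\end{equation}
We work on the event that these bounds and Lemma \ref{gauss}(b) hold. The rest of the proof is deterministic.

\medskip\noindent{\it Step 2: curvature and noise.}
Let $\bDel=\hat\bB-\bB_0$. The error in the $i$th fitted value is
\[
f_i=\hat\beta-\beta_0+\ip{\bX_i}{\bDel}=b+hT_i+w_i,
\]
where $b=\hat\beta-\beta_0+\ip{\bM}{\bDel}$, $h=\ip{\bH}{\bDel}$ and $w_i=\ip{\bW_i}{\bDel}$. Define
\[
s=(b^2+h^2+\|\bDel\|_{\bOm}^2)^{1/2},\qquad L=\omega_n\|\bDel\|_*,\qquad u=\omega_n(r/\kappa)^{1/2}.
\]
Then $s^2=b^2+\ip{\bDel}{\bS\bDel}\ge\kappa\|\bDel\|_F^2$, and our aim is $s\le(1+K\eta)u$. Note that $|h|\le K\|\bDel\|_*$ and $\tau\|\bDel\|_*=\eta L$. Also $\tau\theta\le K\eta u$, because $\kappa\le\lambda_u$, $\theta\le K$, and $\theta=0$ when $r=0$.

Lemma \ref{gauss}(b) gives $(\En w^2)^{1/2}\ge\|\bDel\|_{\bOm}-K\eta L$, and hence $\En w^2\ge\|\bDel\|_{\bOm}^2-K\eta sL$. Expanding and using \eqref{scalar} and \eqref{matrix} term by term,
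\begin{align}
\En f^2&=b^2+h^2\En T^2+\En w^2+2bh\,\En T+2b\,\En w+2h\,\En(Tw)\ge s^2-K\eta sL,\label{curv}\\
\En(\epsilon f)&=b\,\En\epsilon+h\,\En(\epsilon T)+\En(\epsilon w)\le K\eta(us+L).\label{noise}
\end{align}

\medskip\noindent{\it Step 3: optimality.}
The derivative of the objective at $(\hat\beta,\hat\bB)$, along the segment towards $(\beta_0,\bB_0)$, is nonnegative. By convexity of the penalty, this gives $\En f^2\le\En(\epsilon f)+\omega_n(\|\bB_0\|_*-\|\hat\bB\|_*)$. Since $\omega_n\sqrt r\|\bDel\|_F\le us$, Lemma \ref{nuc} and \eqref{noise} yield
\[
0\le\En f^2\le K\eta(us+L)+\min\{us,\ 3us-L\}.
\]
When $K\eta\le1/2$, the second term of the minimum gives $L\le7us$. The first term then gives $\En f^2\le(1+K\eta)us$.

Comparing the objective with its value at $(0,0)$ gives $\omega_n\|\hat\bB\|_*\le\En y^2/2\le K$. Moreover $\omega_n\|\bB_0\|_*\le\omega_n\sqrt r\|\bB_0\|_F\le u\theta$. So we also have $L\le K(1+u)$. Use this bound if $u>1$, and $L\le7us$ if $u\le1$. In both cases $L\le K(s+u)$, and \eqref{curv} becomes
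\[
s^2\le(1+K\eta)us+K\eta s(s+u).
\]
As $\eta$ is small, $s\le(1+K\eta)u$, and therefore $L\le Ku$.

Finally, the normal equation for the intercept is $\En f=\En\epsilon$. Thus
\[
|b|=|\En\epsilon-h\,\En T-\En w|\le K\eta(u+L)\le K\eta u .
\]
Since $\hat\beta-\beta_0=b-\ip{\bM}{\bDel}$, $\|\bDel\|_F\le s/\sqrt\kappa$ and $\kappa\le\lambda_u$, the triangle inequality gives
\[
\big(\|\bDel\|_F^2+|\hat\beta-\beta_0|^2\big)^{1/2}\le(1+\|\bM\|_F^2)^{1/2}\|\bDel\|_F+|b|\le(1+K\eta)(1+\|\bM\|_F^2)^{1/2}\frac{u}{\sqrt\kappa}.
\]
Squaring proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Under \eqref{range}, $\tau/\omega_n\le\lambda_u^{-1/2}(\log n)^{-3/2}$. So $K\tau/\omega_n\le\min(1,\delta)$ for all $n\ge n_0(\pi_1,\lambda_u,\delta)$, and Theorem \ref{main} applies. With $C=\max(K,n_0)$ there is nothing to prove for smaller $n$. For the last assertion, take $\delta=9/Q_0-1$.
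\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $\hat\bM$, $\hat\bS$ and $\hat\bD=\En(y\bX)$ be the sample mean, the sample variance with divisor $n$, and the difference of the class averages. They estimate $\bM$, $\kappa$ and $\bD$ with error $O_p(n^{-1/2})=o_p(\omega_n)$. The solution of \eqref{est} is
\[
\hat\bB=\mathrm{sign}(\hat\bD)(|\hat\bD|-\omega_n)_+/\hat\bS,\qquad\hat\beta=-\hat\bM\hat\bB .
\]
Hence $\omega_n^{-1}(\hat\bB-\bB_0,\ \hat\beta-\beta_0)\to\kappa^{-1}\mathrm{sign}(\bD)\,(-1,\bM)$ in probability, which gives the stated limit. That limit equals $Q/\lambda_l$, and the right side of \eqref{range} is of order $n^{-1/2}\log^2n$. The last assertion follows.
\end{proof}

\end{document}
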